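# Inscribed Discs, the Barrier Method and the Number of Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1

This paper concerns the number of matrix-vector products needed to solve

$$Ax=0,\qquad x\in C^\circ, \tag{1}$$

where $C$ is a fixed convex cone in a Hilbert space. Constraints $Ax=b$, $x\in C^\circ$ take this form on replacing $C$ by $C\times\mathbb R_+$.

Renegar [13] analyzed the barrier method for such constraints when the Newton equations are solved by the conjugate gradient method (cgm). His bound is linear in the condition number, up to logarithms, and depends on the cone through its barrier parameter. He compared it with the classical bound for linear equations. But constraints can be ill-conditioned even when the rows of $A$ are orthonormal, because all solutions may lie near the boundary of the cone. The comparison says nothing about the cost of this kind of ill-conditioning. So we ask: *for a given cone, how many products are really needed, and does the barrier method with cgm attain that number?*

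We answer in terms of the discs that can be inscribed in $C$ and in its dual. For every cone with a self-concordant barrier, the barrier method with a low-rank preconditioner is optimal among deterministic algorithms. This holds up to logarithms, a power of the barrier parameter and a doubling of the geometric condition measure, provided the dimension is at least the condition number of $A$. The optimal exponent of the geometric condition measure depends on the cone, and can be any number in $[0,1]$. When the rows of $A$ are orthonormal, the same discs determine the complexity up to a polynomial and logarithms, with no barrier at all.

Throughout, arithmetic is exact and only products with $A$ and $A^T$ are counted. The results are stated in §§1.5–1.8. We first recall what is needed about cgm.

### 1.2

Let $N$ be a bounded positive definite operator, and let $\|y\|_N:=\langle y,Ny\rangle^{1/2}$. Suppose that its spectrum lies in $[\lambda,\chi^2\lambda]$, where $\lambda>0$, except for at most $j$ eigenvalues *above* this interval. (Eigenvalues are always counted with multiplicity.) Then cgm reduces the error in the norm $\|\cdot\|_N$ by a factor $\epsilon$ within

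$$j+O\left(\chi\log\tfrac2\epsilon\right) \tag{2}$$

iterations [1]. One multiplies the usual Chebyshev polynomial by a factor $1-t/\lambda_i$ for each exceptional eigenvalue $\lambda_i$. With a preconditioner $\Pi$, the same bound holds in terms of the spectrum of $\Pi^{1/2}N\Pi^{1/2}$.

### 1.3

Let $X$ be a real Hilbert space, of finite or infinite dimension. Let $C\ne X$ be a closed convex cone with nonempty interior, and let $C^*$ be its dual cone. Define

$$d(x):=\inf\{\langle s,x\rangle;\ s\in C^*,\ \|s\|=1\},\qquad C_\kappa:=\{x;\ \|x\|\le\kappa\,d(x)\}.$$

For $x\in C$, the value $d(x)$ is the radius of the largest ball about $x$ in $C$. The function $d$ is concave, positively homogeneous and 1-Lipschitz, so $C_\kappa$ is a closed convex cone. It contains no line. We always assume $C_\kappa\ne\{0\}$; in particular, $\kappa\ge1$.

For $\sigma\ge1$, let $\mathcal A(\sigma,\kappa)$ consist of the operators $A:X\to Y$, with $Y$ any Hilbert space, such that

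$$I\preceq AA^T\preceq\sigma^2I\qquad\text{and}\qquad \ker A\cap C_\kappa\ne\{0\}.$$

Thus $\sigma$ measures the conditioning of the equations, and $\kappa$ that of the geometry. Separating the two is customary; see [2], [11].

For (1), Renegar's condition number is $\mathcal R=\|A\|/\rho$, where $\rho$ is the radius of the largest ball about the origin in $A\{x\in C;\ \|x\|\le1\}$; cf. [13, Theorem 4.1]. Perturbing a unit solution in $C_\kappa$ shows that $\mathcal R\le2\sigma\kappa$. Conversely, fix $e\in C^\circ$. Solving $Ax=-Ae$ with $x\in C$ shows that one may take $\kappa=(1+\mathcal R)\|e\|/d(e)$. So for a fixed cone and orthonormal rows, the best $\kappa$ is of the order of $\mathcal R$.

Call $x$ *certified* if

$$\|Ax\|<d(x).$$

Every solution of (1) is certified. The projection of a certified point onto $\ker A$ solves (1), and cgm approximates this projection to relative accuracy $\epsilon$ with $O(\sigma\log\frac2\epsilon)$ products.

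An *algorithm* is deterministic. It knows $C$, $Y$, $\sigma$ and $\kappa$, and learns about $A$ only through products $Ax$ and $A^Ty$. All other computation is free. It must end by computing $Ax$ for a certified $x$. Let

$$Q(\sigma,\kappa)\ge1$$

be the least number of products with which some algorithm succeeds on all of $\mathcal A(\sigma,\kappa)$.

### 1.4

A *$k$-disc* with center $x$ and radius $r>0$ is a set $\{x+u;\ u\in U,\ \|u\|\le r\}$, where $U$ is a $k$-dimensional subspace.

Define $\beta(\sigma,\kappa)$ to be the largest integer $k\ge1$ for which there exist

- a $\lceil\sigma k\rceil$-disc in $C_\kappa$, with center $x$ and radius $r$, and
- a $k$-disc in $C^*$, with center $s$ and radius $r^*$,

such that

$$r\,r^*\ge k\,\langle s,x\rangle. \tag{3}$$

If there is no such $k$, put $\beta(\sigma,\kappa):=1$. The definition involves neither $A$ nor a barrier.

If $u$ and $v$ are unit directions of the two discs, then

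$$\langle s\pm r^*v,\ x\pm ru\rangle\ge\|s\pm r^*v\|\,\|x\pm ru\|/\kappa .$$

Averaging over the four choices of signs gives $\langle s,x\rangle\ge rr^*/\kappa$. Hence

$$1\le\beta(\sigma,\kappa)\le\kappa. \tag{4}$$

### 1.5

In this subsection we assume that $C^\circ$ has a self-concordant barrier $\phi$ with parameter $\nu\ge1$, in the sense of [9]. (In [13] the parameter is of order $K^2$.) We use Renegar's reformulation, omitting the homogenizing variable. Let

$$F(x,t):=\phi(x)-\ln(1-\|x\|^2)-\ln t-\ln(2-t).$$

This is a barrier with parameter $\vartheta:=\nu+3$. Let $w_0=(\check x,1)$ be its minimizer, and put

$$\bar A(x,t):=Ax-tA\check x,\qquad c:=(0,1).$$

The central trajectory consists of the minimizers $z_\mu=(x_\mu,t_\mu)$ of $\mu t+F(x,t)$ on $\ker\bar A$.

Write $H_w:=F''(w)$ and $\|v\|_w:=\langle v,H_wv\rangle^{1/2}$. The Newton step at $w$ is $-H_w^{-1}(\mu c+F'(w)+\bar A^Ty)$, where

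$$Ny=\bar A\big(w-H_w^{-1}(\mu c+F'(w))\big),\qquad N:=\bar AH_w^{-1}\bar A^T. \tag{5}$$

Replacing $y$ by $\tilde y$ changes the step by $\|\tilde y-y\|_N$ in the norm $\|\cdot\|_w$.

The *barrier method* takes $\mu_1=\Theta(1)$ and $\mu_{i+1}=(1+\Theta(\vartheta^{-1/2}))\mu_i$. It obtains $w_i$ from $w_{i-1}$ by a Newton step for $\mu_i$, with error at most a universal constant $\gamma$. For suitable universal constants, the standard analysis gives

$$\|w-z_{\mu_i}\|_{z_{\mu_i}}\le\tfrac14\qquad\text{for }w=w_{i-1}\text{ and }w=w_i; \tag{6}$$

see [13, §§1.8–1.9] and [9].

Let $H$ denote the block of $H_w$ belonging to the variable $x$.

**Theorem 1.1** *Assume that $C$ has a barrier with parameter $\nu$ and that $A\in\mathcal A(\sigma,\kappa)$. Let $k:=\beta(\sigma,2\kappa)+1$. At each iterate of the barrier method there is $\lambda\ge1$ such that, with $\Lambda:=(11\nu k)^2\lambda$:*

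*(i) the spectrum of $H$ lies in $[\lambda,\Lambda]$, except for at most $\sigma k$ eigenvalues below and at most $k$ above;*

*(ii) the spectrum of $N$ lies in $[1/\Lambda,\ \sigma^2/\lambda]$, except for at most $k$ eigenvalues below and at most $\sigma k+1$ above.*

**Proof:** See §2. □

Corollary 1.3 of [13] bounds the condition number of $\sqrt N$ by $O(\nu\mathcal R)$, which is $O(\nu\sigma\kappa)$. Theorem 1.1 replaces $\kappa$ by $\beta$, once $O(\sigma\beta)$ eigenvalues are set aside. A low-rank preconditioner, in the spirit of deflation [10], disposes of the small ones.

**Theorem 1.2** *Assume that $C$ has a barrier with parameter $\nu$ and that $A\in\mathcal A(\sigma,\kappa)$. The barrier method, with (5) solved by cgm preconditioned as in §2.3, finds a certified point with*

$$O\big(\nu^{3/2}\,\sigma\,\beta(\sigma,2\kappa)\,\log^2(2\nu\sigma\kappa)\big)$$

*products. The constant is universal, and the method does not need to know $\kappa$.*

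**Proof:** See §2. □

### 1.6

The discs which slow down cgm slow down every algorithm. This requires no barrier.

**Theorem 1.3** *Assume $\dim X\ge\sigma$ and $C_{\kappa/2}\ne\{0\}$. Then*

$$Q(\sigma,\kappa)\ge\tfrac1{660}\,\sigma\,\beta(\sigma,\kappa).$$

*The two assumptions are unnecessary if $\sigma\le20$ or $\beta(\sigma,\kappa)\ge20$.*

**Proof:** See §3. □

**Corollary 1.4** *Assume that $C$ has a barrier with parameter $\nu$ and that $\dim X\ge\sigma$. On $\mathcal A(\sigma,\kappa)$, the method of Theorem 1.2 uses at most*

$$O\big(\nu^{3/2}\log^2(2\nu\sigma\kappa)\big)\;Q(\sigma,2\kappa)$$

*products.*

**Proof:** Combine Theorems 1.2 and 1.3. □

Corollary 1.4 is our main result. Like the bounds in [13], it is most informative when $\nu$ is small compared with the dimension.

Lower bounds for linear equations are classical; see Nemirovsky [7]. Dereziński, Epperly and Meyer [3] extend them to randomized algorithms, and show that the additive cost of large singular values is necessary. For smooth minimization under affine constraints, Salim et al. [16] obtain a lower bound in which two condition numbers multiply. Our proof starts from the hidden chains of orthonormal vectors used in this literature.

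Such chains alone do not suffice here. The dual disc has only $k$ dimensions, so an algorithm allowed a multiple of $\sigma k$ products can apply $A$ to all of them. It can also explore several directions at once by adding its vectors together. Proposition 3.2 shows that each direction nevertheless costs a multiple of $\sigma$ products.

### 1.7

Let $\mathcal H$ be an infinite-dimensional Hilbert space. The *cone over* the unit ball of a norm $|\cdot|$ is $\{(t,\xi);\ |\xi|\le t\}$.

**Proposition 1.5** *The following hold for all $\sigma\ge1$ and all sufficiently large $\kappa$. The constants, and the threshold for $\kappa$, depend only on the cone.*

*(a) For $C=\mathbb R_+^J\times\mathcal H$, one may take $\nu=J$, and $\beta=J$ whenever $\kappa\ge2J^2$.*

*(b) Let $1<q\le2\le p<\infty$. For the cone over*

$$\{(\xi_0,\xi_1,\xi_2)\in\mathbb R\times\mathcal H\times\mathcal H;\ \xi_0^2+\|\xi_1\|^p+\|\xi_2\|^q\le1\},$$

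*one may take $\nu=8$, and $\beta=\Theta(\kappa^{1/q-1/p})$.*

*(c) Regard $\mathcal H^m$, $m\ge2$, as the space of matrices with $m$ rows. For the cone over the unit ball of the spectral norm, one may take $\nu=m+1$, and $\beta=\Theta(\sqrt\kappa)$.*

*(d) For the product of two second-order cones in $\mathbb R\times\mathcal H$, one may take $\nu=4$, and $\beta=\Theta(\kappa)$.*

**Proof:** See §4. □

**Corollary 1.6** *For each $\alpha\in[0,1]$ there is an infinite-dimensional cone with $\nu\le8$ such that, for all $\sigma$ and all large $\kappa$,*

$$\Omega(\sigma\kappa^\alpha)\le Q(\sigma,\kappa)\le O\big(\sigma\kappa^\alpha\log^2(\sigma\kappa)\big).$$

*The upper bound is attained by the method of Theorem 1.2.*

**Proof:** Combine Theorems 1.2 and 1.3 with parts (b) and (d). □

Thus one second-order cone has exponent $0$, the spectral norm cone has exponent $\frac12$, and a pair of second-order cones has exponent $1$. Part (a) is the principal example of [13]. It shows that $J$ sign constraints can force $\Omega(\sigma J)$ products, the cost of solving $J$ systems of linear equations one after another.

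The earlier bounds known to us for general cones grow at least linearly with a condition number, or else polynomially with the dimension. For linear inequalities, these two types are represented by [17] and [4]. For matrix games over a simplex, Karmarkar, O'Carroll and Sidford [5] and Kornowski and Shamir [6] determined the exponent $\frac23$. Their normalization differs from ours, and our results do not imply theirs. The form of the exponent in (b) recalls the rates obtained from smoothness and growth conditions by restarting [14].

### 1.8

The factor $\nu^{3/2}$ may be large, and in infinite dimensions there may be no barrier. The discs still govern the complexity, though less precisely.

**Theorem 1.7** *For every cone $C$ as in §1.3, and for orthonormal rows,*

$$\tfrac1{660}\,\beta(1,\kappa)\le Q(1,\kappa)\le O\big(\beta(1,\kappa)^9\log^4(2\kappa)\big),$$

*with a universal constant.*

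**Proof:** See §5. □

We have not tried to optimize the exponent 9. We do not know whether Theorem 1.3 holds for randomized algorithms.

## 2 Proofs of Theorems 1.1 and 1.2

### 2.1

We use four standard facts about a barrier $f$ with parameter $\vartheta$ and domain $D$; see [9, Chapter 2] or [8, Chapter 5]. Each involves only finitely many directions, so each holds in Hilbert space. Let $w\in D$.

- **(F1)** If $\|v-w\|_w=\delta<1$, then $v\in D$ and $(1-\delta)^2f''(w)\preceq f''(v)\preceq(1-\delta)^{-2}f''(w)$.
- **(F2)** If $v\in\bar D$, then $\langle f'(w),v-w\rangle\le\vartheta$.
- **(F3)** If $v\in\bar D$ and $\langle f'(w),v-w\rangle\ge0$, then $\|v-w\|_w\le3\vartheta$.
- **(F4)** If $u$ is a recession direction of $D$, then $\|u\|_w\le-\langle f'(w),u\rangle$.

Fix a unit vector $x^*\in\ker A\cap C_\kappa$. Let $H_\mu$ be the $x$-block of $F''(z_\mu)$, and put

$$s:=-\phi'(x_\mu),\qquad\Phi:=\phi''(x_\mu).$$

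Both proofs rest on the following proposition.

**Proposition 2.1** *For every $\mu>0$,*

$$t_\mu\le\frac\vartheta\mu,\qquad d(x_\mu)\ge\frac1{4\vartheta\kappa},\qquad\|H_\mu\|\le(12\vartheta^2\kappa)^2. \tag{7}$$

*Moreover, $\langle s,x^*+x_\mu\rangle\le5\nu$, and*

$$\langle u,H_\mu u\rangle\le1\ \Rightarrow\ x^*+x_\mu+u\in C_{2\kappa}, \tag{8}$$

$$\|v\|\le1\ \Rightarrow\ s+\Phi^{1/2}v\in C^*. \tag{9}$$

**Proof:** See Subsection 2.4. □

### 2.2

**Proof of Theorem 1.1:** We first work at $z_\mu$. The operator $H_\mu$ is the sum of $\Phi$, of $\eta I$ where $\eta:=2/(1-\|x_\mu\|^2)\ge2$, and of a positive semidefinite operator of rank at most one.

Let $\Lambda_0\ge0$ be the least number for which the spectral subspace of $\Phi$ for $(\Lambda_0,\infty)$ has dimension less than $k$. The spectrum of $H_\mu$ above $\Lambda_0+\eta$ then consists of at most $k$ eigenvalues. Put

$$\lambda_0:=\max\{\eta,\ \Lambda_0/(5\nu k)^2\},$$

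so that $\Lambda_0+\eta\le26\nu^2k^2\lambda_0$.

Suppose that the spectral subspace of $H_\mu$ for $[0,\lambda_0)$ has dimension at least $\lceil\sigma k\rceil$. Since $H_\mu\succeq\eta I$, this forces $\lambda_0=\Lambda_0/(5\nu k)^2$. By (8), $C_{2\kappa}$ contains a $\lceil\sigma k\rceil$-disc with center $x^*+x_\mu$ and some radius $r>\lambda_0^{-1/2}$. By (9) and the minimality of $\Lambda_0$, the cone $C^*$ contains a $k$-disc with center $s$ and any radius $r^*<\Lambda_0^{1/2}$. We can therefore arrange that

$$rr^*\ge5\nu k\ge k\langle s,x^*+x_\mu\rangle.$$

This contradicts $k>\beta(\sigma,2\kappa)$. So $H_\mu$ has fewer than $\lceil\sigma k\rceil$ eigenvalues below $\lambda_0$, and no other spectrum there.

By (6) and (F1), each iterate satisfies $\frac12H_\mu\preceq H\preceq2H_\mu$ for some $\mu$. The min-max principle gives (i) with $\lambda:=\lambda_0/2$.

For (ii), note that

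$$\langle y,Ny\rangle=\langle A^Ty,H^{-1}A^Ty\rangle+\zeta\langle A\check x,y\rangle^2$$

for some $\zeta>0$. If $A^Ty$ is orthogonal to the eigenvectors of $H$ above $\Lambda$, this is at least $\|y\|^2/\Lambda$. If $A^Ty$ is orthogonal to those below $\lambda$ and $y\perp A\check x$, it is at most $\sigma^2\|y\|^2/\lambda$. Apply the min-max principle again. □

### 2.3

**Proof of Theorem 1.2:** At each iterate the method selects the least $k\ge1$ for which Theorem 1.1(i) holds with some $\lambda\ge1$. This uses no products, and $k\le\beta(\sigma,2\kappa)+1$. Part (ii) holds for this $k$, since it was deduced from (i).

Let $v_1,\dots,v_j$, where $j\le k$, be orthonormal eigenvectors for the eigenvalues of $H$ above $\Lambda$. Let $y_i:=(AA^T)^{-1}Av_i$, so that $\|y_i\|_{AA^T}\le1$. Use cgm to compute $\tilde y_i$ with

$$\|\tilde y_i-y_i\|^2\le\frac1{k\|H\|}.$$

By (2), (4) and (7), this takes $O(\sigma k\log(2\nu\kappa))$ products in all. The preconditioner is

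$$\Pi:=\Lambda I+\|H\|\sum_i\tilde y_i\tilde y_i^T.$$

Given $b\in Y$, let $u:=A^T(AA^T)^{-1}b$. Then $\bar A(u,0)=b$, $\|u\|\le\|b\|$ and $\langle v_i,u\rangle=\langle y_i,b\rangle$. Since $\langle b,N^{-1}b\rangle$ is the minimum of $\|v\|_w^2$ subject to $\bar Av=b$,

$$\begin{aligned}\langle b,N^{-1}b\rangle&\le\langle u,Hu\rangle\le\Lambda\|b\|^2+\|H\|\sum_i\langle y_i,b\rangle^2\\&\le(\Lambda+2)\|b\|^2+2\|H\|\sum_i\langle\tilde y_i,b\rangle^2\le2\langle b,\Pi b\rangle.\end{aligned}$$

Thus $\Pi^{1/2}N\Pi^{1/2}\succeq\frac12I$.

On vectors orthogonal to all $\tilde y_i$, the operator $\Pi^{-1}$ acts as $1/\Lambda$. Hence, by Theorem 1.1(ii),

$$\langle y,Ny\rangle\le(11\nu k\sigma)^2\langle y,\Pi^{-1}y\rangle$$

on a subspace of codimension at most $k+\sigma k+1$. So the preconditioned operator has $O(\sigma k)$ exceptional eigenvalues, all of them large, and (2) applies with $\chi=O(\nu\sigma k)$.

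Start cgm at $0$. As in [13, Proposition 2.1], the initial error $\|y\|_N$ is the length, in the norm $\|\cdot\|_w$, of a projection of $w-z_\mu-H_w^{-1}(\mu c+F'(w))$. It is therefore at most $O(1)+\mu t+\sqrt\vartheta=O(\vartheta)$. Run cgm for long enough to guarantee an error of at most $\min\{\gamma,1/\mu\}$.

Let $(x,t)$ be the new iterate. We have $\|N\|\le\sigma^2$, because $H_w\succeq2I$ and $\|\bar A\|^2\le2\sigma^2$. Hence

$$\|\bar A(x,t)\|=\|N(y-\tilde y)\|\le\sigma/\mu.$$

By (6) and (F1), $t\le2t_\mu$ and $2x-x_\mu\in C$. With (7), these give

$$\|Ax\|\le\frac{3\sigma\vartheta}\mu,\qquad d(x)\ge\frac1{8\vartheta\kappa}.$$

So $x$ is certified once $\mu>24\vartheta^2\sigma\kappa$. This happens within $O(\sqrt\nu\log(2\nu\sigma\kappa))$ Newton steps, each of which takes $O(\nu\sigma k\log(2\nu\sigma\kappa))$ products. □

### 2.4

**Proof of Proposition 2.1:** Let $z$ be either $(x^*,0)$ or $(0,0)$. Both lie in $\ker\bar A$ and in the closure of the domain of $F$. By the optimality of $z_\mu$,

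$$\langle F'(z_\mu),z-z_\mu\rangle=\mu t_\mu\ge0. \tag{10}$$

So (F2) gives $\mu t_\mu\le\vartheta$.

By (F3) and (F1), the point $z_\mu-(z-z_\mu)/(3\vartheta)$ lies in the closure of the domain. The two choices of $z$ give

$$(1+3\vartheta)x_\mu-x^*\in C,\qquad1-\|x_\mu\|\ge\frac1{1+3\vartheta}.$$

Hence the ball of radius $\delta:=1/(4\vartheta\kappa)$ about $x_\mu$ lies in $C$ and in the unit ball. For a unit vector $u$, fact (F3) applies to one of the points $(x_\mu\pm\delta u,t_\mu)$. Thus $\delta^2\langle u,H_\mu u\rangle\le9\vartheta^2$, which completes the proof of (7).

Now apply (F2) to $\phi$, and to the barrier $F-\phi$, whose parameter is 3. With (10), this gives

$$\langle s,x_\mu\rangle\le\nu,\qquad\langle s,x^*-x_\mu\rangle\le3.$$

So $\langle s,x^*+x_\mu\rangle\le2\nu+3\le5\nu$.

In (8), fact (F1) places $x_\mu+u$ in $C$ and in the unit ball. Therefore $\|x^*+x_\mu+u\|\le2$ and $d(x^*+x_\mu+u)\ge1/\kappa$.

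For (9), let $u\in C$. Then $\langle s+\Phi^{1/2}v,u\rangle\ge\langle s,u\rangle-\|\Phi^{1/2}u\|\ge0$ by (F4). □

## 3 Proof of Theorem 1.3

### 3.1

Suppose that $A^+(A^+)^T\succeq I$, and that $(A^+)^Ty\in C^*$ for some $y\ne0$. Then no point is certified for $A^+$. Indeed, if $d(x)>0$, then

$$\|y\|\,\|A^+x\|\ge\langle(A^+)^Ty,x\rangle\ge\|y\|\,d(x).$$

To prove $Q(\sigma,\kappa)>T$, it therefore suffices to answer the first $T$ requests of any algorithm so that the answers fit both such an $A^+$ and some $A^-\in\mathcal A(\sigma,\kappa)$.

We construct $A^\pm$ from orthogonal operators. A *request* about an unknown operator asks for its product, or that of its transpose, with a given vector. Requests may be adaptive.

**Proposition 3.1** *Let $E$ be a Euclidean space of dimension $2q+1$, and let $h\in E$ be a unit vector. One can answer up to $q$ requests so that the answers fit two orthogonal operators $G^+$ and $G^-$ of the following form. There are at most $q+1$ orthonormal vectors $h_i$, $i_0\le i\le i_1$, including $h_0=h$, such that*

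$$G^\pm h_i=h_{i+1}\quad(i<i_1),\qquad G^\pm h_{i_1}=\pm h_{i_0},$$

*and $G^\pm=-I$ on their orthogonal complement. In particular, there are $c^+,c^-\in E$ with*

$$G^+c^+=c^+,\quad\langle h,c^+\rangle=1,\quad(I-G^-)c^-=h,\quad\|c^+\|=2\|c^-\|\le\sqrt{q+1}. \tag{11}$$

**Proof:** See Subsection 3.3. □

The next proposition places an orthogonal operator inside a larger one, from which it can be learned only slowly. We write $y_E$ for the component of $y$ in $E$.

**Proposition 3.2** *Let $\ell\ge1$, and let $Y=E\oplus Z$ be Euclidean, with $\dim Z=2T$. One can answer $T$ requests about an operator on $Y$, while making at most $3T/\ell$ requests about an unknown orthogonal operator on $E$, so that the following holds. For every orthogonal $G$ fitting the answers received, there is an orthogonal $W$ fitting the answers given, such that:*

*(i) for each $c\in E$ there is $\hat c\in Y$ with*

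$$\hat c_E=c,\qquad(I-W)\hat c=(I-G)c,\qquad\|\hat c\|\le3\sqrt\ell\,\|c\|;$$

*(ii) for each $y\in Y$,*

$$\|y\|^2\le17\ell\,\|y_E\|^2+21\ell^2\,\|y-Wy\|^2.$$

**Proof:** See Subsection 3.4. □

### 3.2

**Proof of Theorem 1.3:** Let $k:=\beta(\sigma,\kappa)$. Assume first that $k\ge20$, and take discs satisfying (3). Put

$$T:=\lfloor\sigma k/660\rfloor,\qquad q:=\lfloor k/20\rfloor,$$

and let $E$ and $h$ be as in Proposition 3.1.

If $\sigma\ge11$, put $\ell:=\sigma/11$ and $\tau:=\sigma$. Answer requests about $W$ by Proposition 3.2. This generates at most $3T/\ell\le k/20$ requests about $G$, which we answer by Proposition 3.1.

If $\sigma<11$, put $\ell:=\tau:=1$, $Y:=E$, $W:=G$ and $\hat c:=c$. Here $T\le q$, so Proposition 3.1 applies directly.

In both cases we obtain operators $W^\pm$ which fit the answers to $T$ requests, and vectors $\hat c^\pm$.

Since $\dim E\le3k/20$, we have

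$$\dim E+2\le k,\qquad\dim Y+\dim E+2\le\sigma k.$$

So we can fix in advance an isometry $V$ of $E$ into the directions of the dual disc, with range orthogonal to $x$ and $s$. We can also fix an isometry $U$ of $Y$ into the directions of the primal disc, with range orthogonal to $x$, $s$ and $VE$. Define

$$\theta:=\frac2{r^*}\sqrt{\frac k{3\ell}},\qquad M:=4I+\theta^2\|s\|^2hh^T,$$

$$B\xi:=(I-W)U^T\xi+\ell^{-1/2}(I+W)V^T\xi+\theta\langle s,\xi\rangle h,\qquad A:=\tau M^{-1/2}B.$$

A request about $A$ is answered with one request about $W$. So the operators $A^\pm$ defined by $W^\pm$ fit the same $T$ answers. We check that they have the properties required in §3.1.

*Conditioning.* The three terms of

$$B^Ty=U(y-W^Ty)+\ell^{-1/2}V(y+W^Ty)_E+\theta\langle h,y\rangle s$$

are orthogonal. Let $\psi(y)$ be the sum of the squared lengths of the first two. By the parallelogram law, $\psi(y)\le4\|y\|^2$, with equality in the case $\sigma<11$. In the case $\sigma\ge11$, substitute

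$$2\|y_E\|^2\le\|(y+W^Ty)_E\|^2+\|y-W^Ty\|^2$$

into Proposition 3.2(ii), noting that $\|y-W^Ty\|=\|y-Wy\|$. This gives $\|y\|^2\le30\ell^2\psi(y)$. In both cases, therefore, $4\|y\|^2\le\tau^2\psi(y)$. Hence $\tau^{-2}M\preceq BB^T\preceq M$, and so $I\preceq AA^T\preceq\sigma^2I$.

*The operator $A^-$.* By (11) and Proposition 3.2(i), the kernel of $A^-$ contains

$$x-\theta\langle s,x\rangle U\hat c^-.$$

This point is nonzero, since $x\ne0$ and $x\perp UY$. Its distance from $x$ is at most

$$\theta\langle s,x\rangle\cdot3\sqrt\ell\cdot\tfrac12\sqrt{k/3}=k\langle s,x\rangle/r^*\le r.$$

So it lies in the primal disc, and $A^-\in\mathcal A(\sigma,\kappa)$.

*The operator $A^+$.* Since $W^+\hat c^+=\hat c^+$,

$$(B^+)^T\hat c^+=\theta s+2\ell^{-1/2}Vc^+.$$

The last term has length at most $\theta r^*$. So this vector is $\theta$ times a point of the dual disc. Hence $(A^+)^Ty\in C^*$ for $y=M^{1/2}\hat c^+\ne0$.

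This proves the theorem when $k\ge20$.

When $k<20$, it suffices to prove $Q\ge\sigma/20$, which is trivial for $\sigma\le20$. For $\sigma>20$, let $n:=\lfloor\sigma/10\rfloor$. Choose $x\in C_{\kappa/2}$ with $d(x)=1$, and a unit vector $s\in C^*$ with $\langle s,x\rangle\le2$. Since $\kappa\ge2$, the ball of radius $\frac13$ about $x$ lies in $C_\kappa$.

Use Proposition 3.1 with $q:=n-1$. Since $\dim X\ge\sigma$, there is an isometry $U$ of $E$ into $\{x,s\}^\perp$. Put

$$B\xi:=(I-G)U^T\xi+\frac{\langle s,\xi\rangle}{3\sqrt n}\,h,\qquad A:=\sqrt{18}\,nB.$$

Summing the differences of consecutive coordinates $\langle h_i,y\rangle$ gives

$$\|y\|^2\le2n\langle h,y\rangle^2+2n^2\|y-G^Ty\|^2\le\|A^Ty\|^2\le90n^2\|y\|^2\le\sigma^2\|y\|^2.$$

The kernel of $A^-$ contains $x-\langle s,x\rangle Uc^-/(3\sqrt n)$, which is within $\frac13$ of $x$. The vector $(A^+)^Tc^+$ is a positive multiple of $s$. By §3.1, $Q\ge n\ge\sigma/20$. □

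### 3.3

**Proof of Proposition 3.1:** Maintain the chain $h_{i_0},\dots,h_{i_1}$, initially $h_0$ alone. Maintain also a subspace orthogonal to the chain, initially $\{0\}$, on which $G=-I$.

Given a request, add to this subspace the component of the requested vector orthogonal to the chain. Then extend the chain by a unit vector orthogonal to both the chain and the subspace. Put it at the upper end for a product with $G$, and at the lower end for a product with $G^T$. The rule $Gh_i=h_{i+1}$ now determines the answer.

Each request uses at most two new dimensions. At the end, either choice $Gh_{i_1}=\pm h_{i_0}$ fits all the answers. The vectors

$$c^+:=\sum_ih_i,\qquad c^-:=\tfrac12\Big(\sum_{i\ge0}h_i-\sum_{i<0}h_i\Big)$$

satisfy (11). □

### 3.4

The following construction borrows two ideas from systems theory: the factorization of lossless systems into rank-one delays, and the Riccati recursion of $H^\infty$ filtering.

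**Proof of Proposition 3.2:** For unit vectors $p\in E$ and $f\in Z$, the *swap* $(p,f)$ is the reflection which exchanges $p$ and $f$ and fixes $\{p,f\}^\perp$. The final operator will be

$$W=R_1'\cdots R'_{m'}\,(G\oplus D)\,R_m\cdots R_1. \tag{12}$$

Here $R_j$ is a swap $(p_j,f_j)$, and $R_j'$ is a swap $(p_j',f_j')$. The vectors $f_j,f_j'$ are orthonormal. The operator $D$ is $I$ on their span and $-I$ on its complement in $Z$.

*Answering requests.* Let $E_+$ be the subspace on which $G$ is known from the requests about $G$ made so far, and let $E_-:=GE_+$. Every new $p_j$ will be orthogonal to the current $E_+$, and every new $p_j'$ to the current $E_-$.

Suppose that $Wy$ is requested. With the current swaps, write

$$R_m\cdots R_1y=v+\alpha p+z,$$

where $v\in E_+$, $z\in Z$, and $p\in E\ominus E_+$ is a unit vector if $\alpha\ne0$. Require all subsequently chosen $f_j$ and $f_j'$ to be orthogonal to $z$. This determines $Dz$, which lies in the span of $z$ and the vectors $f_j,f_j'$ already chosen.

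If $\alpha\ne0$, choose a new vector $f$, for which there is room since $\dim Z=2T$, and let $R_{m+1}$ be the swap $(p,f)$. Answer

$$R_1'\cdots R'_{m'}(Gv+\alpha f+Dz).$$

Later swaps $R_j$ fix $v+\alpha f+z$, and later swaps $R_j'$ fix $Gv+\alpha f+Dz$. So the answer agrees with (12). Requests for $W^Ty$ are treated symmetrically, and create the swaps $R_j'$.

*Making requests.* Maintain an operator $\Sigma$ on $E$, initially $I$. When a swap $R_j=(p,f)$ is created, replace $\Sigma$ by

$$\Big(\Sigma^{-1}-\frac{pp^T}{4\ell}\Big)^{-1}+\frac{pp^T}\ell\;=\;\Sigma+\frac{\Sigma pp^T\Sigma}{4\ell-\langle p,\Sigma p\rangle}+\frac{pp^T}\ell. \tag{13}$$

Then, as long as the compression of $\Sigma$ to $E\ominus E_+$ has an eigenvalue greater than 2, request the product of $G$ with a corresponding eigenvector. That vector joins $E_+$. Maintain $\Sigma'$ in the same way, using the swaps $R_j'$, the subspace $E_-$ and products with $G^T$.

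Before each update, the compression has norm at most 2. Hence the denominator in (13) is at least $2\ell$, the inverted operator is positive definite, and $\Sigma\succeq I$ throughout. Also, the update raises the trace of the compression by at most $4/(2\ell)+1/\ell=3/\ell$.

Consider the sum of the traces of the compressions of $\Sigma-I$ and $\Sigma'-I$. It starts at 0, is never negative, and falls by more than 1 with each request about $G$. So there are at most $3T/\ell$ such requests.

*An inequality.* Let $\Sigma_j$ be the value of $\Sigma$ after $j$ updates. Let $c_0\in E$ and $\rho_1,\dots,\rho_m\in\mathbb R$ be arbitrary, and put $c_j:=c_{j-1}+\rho_jp_j$. For positive definite $S$ we have $\langle c,S^{-1}c\rangle=\max_v\big(2\langle v,c\rangle-\langle v,Sv\rangle\big)$. It follows that

$$\big\langle c+\rho p,\ (S+pp^T/\ell)^{-1}(c+\rho p)\big\rangle\le\langle c,S^{-1}c\rangle+\ell\rho^2.$$

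Applied to (13), this gives

$$\langle c_j,\Sigma_j^{-1}c_j\rangle\le\langle c_{j-1},\Sigma_{j-1}^{-1}c_{j-1}\rangle-\frac{\langle p_j,c_{j-1}\rangle^2}{4\ell}+\ell\rho_j^2.$$

Summing over $j$, we obtain

$$\sum_j\langle p_j,c_{j-1}\rangle^2\le4\ell\|c_0\|^2+4\ell^2\sum_j\rho_j^2. \tag{14}$$

The same inequality holds for the vectors $p_j'$.

*Proof of (i).* Put

$$\hat c:=c+\sum_j\langle p_j,c\rangle f_j+\sum_j\langle p_j',Gc\rangle f_j'.$$

Each $R_j$ fixes $\hat c$, and each $R_j'$ fixes $(G\oplus D)\hat c=\hat c-c+Gc$. Hence $(I-W)\hat c=(I-G)c$. By (14) with all $\rho_j=0$, we have $\|\hat c\|^2\le(1+8\ell)\|c\|^2$.

*Proof of (ii).* Let $c_j:=(R_j\cdots R_1y)_E$ and $\rho_j:=\langle f_j,y-Wy\rangle$. The only factor of (12) which changes the coordinate along $f_j$ is $R_j$. Therefore

$$\langle f_j,Wy\rangle=\langle p_j,c_{j-1}\rangle,\qquad c_j=c_{j-1}+\rho_jp_j.$$

Since $\langle f_j,y\rangle=\langle p_j,c_{j-1}\rangle+\rho_j$, inequality (14) gives

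$$\sum_j\langle f_j,y\rangle^2\le8\ell\|y_E\|^2+10\ell^2\|y-Wy\|^2.$$

The same argument for $W^T$ gives the same bound for the vectors $f_j'$. On the remainder of $Z$ we have $W=-I$, so the component of $y$ there has length at most $\frac12\|y-Wy\|$. Adding these contributions to $\|y_E\|^2$ proves (ii). □

## 4 Proof of Proposition 1.5

### 4.1

The barriers in (a), (c) and (d) are standard [9, Chapter 5]. The cone in (b) is the projection of the cone defined by $t,a_1,a_2\ge0$, $a_1+a_2\le t$ and

$$\xi_0^2\le t(t-a_1-a_2),\qquad\|\xi_1\|\le a_1^{1/p}t^{1-1/p},\qquad\|\xi_2\|\le a_2^{1/q}t^{1-1/q}.$$

These are a rotated second-order cone and two power cones. They have barriers with parameters 2, 3 and 3, independently of the dimension [15]. Minimizing the sum over $(a_1,a_2)$, which ranges over a bounded set, gives a barrier with parameter 8 [9, Chapter 5].

All the primal discs constructed below can be given any finite dimension. So the lower bounds on $\beta$ hold for every $\sigma$.

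In (a), $C^*$ has dimension $J$, so $\beta\le J$. For equality, let $x=s=(1,\dots,1;0)$. Take a primal disc of radius $J^2$ with directions in $\mathcal H$, and the dual disc of radius 1 with directions in $\mathbb R^J$.

In (d), the upper bound is (4). For the lower bound, let $e:=(\sqrt2,0)$, which is the center of a unit ball in the second-order cone. For $\kappa\ge8$, take $x=(\frac\kappa4e,e)$ and a disc of radius $\kappa/8$ in the first factor. Take $s=(0,e)$ and a disc of radius 1 in the second factor. Then $rr^*/\langle s,x\rangle=\kappa/16$.

### 4.2

We turn to the upper bounds in (b) and (c). Let $|\cdot|$ be the norm defining the cone, and consider discs satisfying (3). After scaling each disc, we may assume $x=(1,\xi)$ and $s=(1,-\eta)$. Then

$$\delta:=\langle s,x\rangle=1-\langle\eta,\xi\rangle\in[1/\kappa,\,2],\qquad|\xi|\ge1-\delta.$$

We may assume $k\ge5$. The primal disc has a unit direction $(0,u)$, and $|\xi\pm ru|\le1$. The dual disc has unit directions $(0,v)$ with $v\perp\xi,\eta$. For any such $v$, the dual norm of $\eta+r^*v$ is at most 1. Pairing this vector with $\xi+\tau v$ gives

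$$r^*\tau\le\delta+|\xi+\tau v|-1\qquad(\tau>0). \tag{15}$$

In (b), let $g(\xi):=\xi_0^2+\|\xi_1\|^p+\|\xi_2\|^q$. On bounded sets, $g$ is uniformly convex of power $p$ and uniformly smooth of power $q$. Since $g(\xi)\ge|\xi|^p\ge1-p\delta$, convexity gives

$$\Omega(r^p)\le g(\xi+ru)+g(\xi-ru)-2g(\xi)\le2p\delta.$$

Choose $v$ orthogonal also to $g'(\xi)$. For bounded $\tau$, smoothness gives $g(\xi+\tau v)\le1+O(\tau^q)$, and hence $|\xi+\tau v|\le1+O(\tau^q)$. With $\tau=\delta^{1/q}$, inequality (15) yields $r^*=O(\delta^{1-1/q})$. Thus

$$k\le rr^*/\delta=O(\delta^{1/p-1/q})=O(\kappa^{1/q-1/p}).$$

In (c), we have $r\le\sqrt m$. If $k>m^2+2$, we can choose $v$ so that its rows are orthogonal to those of $\xi$. Then $|\xi+\tau v|\le1+\tau^2/2$, and (15) yields $r^*\le\sqrt{2\delta}$. Thus $k\le\max\{m^2+2,\sqrt{2m\kappa}\}$.

### 4.3

For the lower bounds in (b) and (c), let $0<\delta\le\frac12$. We take $x=(1,\xi)$ and $s=(1,-\xi)$ with $\|\xi\|=1-\delta$, so that $\langle s,x\rangle\le2\delta$.

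In (b), let $\xi=(1-\delta,0,0)$. Varying $\xi_1$ within radius $r=(\delta/2)^{1/p}$ keeps $g\le1-\delta/2$. For the dual disc, vary the last block within radius $r^*=\frac14\delta^{1-1/q}$. This disc lies in $C^*$. Indeed, if $g(\zeta)\le1$ and $\tau:=\|\zeta_2\|$, then $\zeta_0\le1-\tau^q/2$, and so

$$(1-\delta)\zeta_0+r^*\tau\le1-\delta-\tfrac14\tau^q+\tfrac14\max\{\delta,\tau^q\}\le1.$$

In (c), let $\xi$ have first row $(1-\delta)f$, where $\|f\|=1$, and all other rows zero. For the primal disc, vary the second row in $f^\perp$ within radius $r=\frac12$. The spectral norm remains $1-\delta$. For the dual disc, vary the first row in $f^\perp$ within radius $r^*=\sqrt\delta$. The nuclear norm remains at most 1.

In both cases the primal disc is bounded uniformly in $\delta$, and $d=\Omega(\delta)$ on it. So it lies in $C_\kappa$ for a suitable $\delta=\Theta(1/\kappa)$. The ratio $rr^*/\langle s,x\rangle$ is then $\Omega(\kappa^{1/q-1/p})$ in (b), and $\Omega(\sqrt\kappa)$ in (c). □

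## 5 Proof of Theorem 1.7

### 5.1

The lower bound is contained in Theorem 1.3. For the upper bound, let $k:=\beta(1,\kappa)+1$, $L:=\ker A$ and $P:=A^TA$. Then $P$ is the projection onto $L^\perp$. We write $u\le v$ for $v-u\in C$.

For a bounded convex set $S$ containing 0, let $\omega(S)$ be the infimum of the numbers $\rho$ such that $S$ lies within distance $\rho$ of a subspace of dimension less than $k$. The following comparison of Kolmogorov and Bernstein widths is of a familiar kind; cf. [12].

**Lemma 5.1** *If $\omega(S)>0$, then $S$ contains a $k$-disc of radius $\omega(S)/(4k)$.*

**Proof:** See Subsection 5.3. □

Fix $e\in C_\kappa$ with $d(e)=1$. Scale an unknown nonzero $x^*\in L\cap C_\kappa$ so that $d(x^*)=\kappa$. Then $x^*\ge e$ and $\|x^*\|\le R:=\kappa^2$. Put

$$M:=650k^4,\qquad n:=(1+\log_2R)(1+2k\log_2R),\qquad\epsilon:=\frac1{n+2}.$$

The algorithm proceeds in rounds $i=0,1,\dots$. At the start of round $i$ it has points $x_0,\dots,x_{i-1}\in C_\kappa$ of length at most $R$. Define

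$$z_i:=e+x_0+\dots+x_{i-1},\qquad S_i:=\{s\in C^*;\ \langle s,z_i\rangle\le1\},$$

$$\omega_i:=\max\{\omega(S_i),1/R\}.$$

The sets $S_i$ decrease and lie in the unit ball. So the numbers $\omega_i$ are nonincreasing and lie in $[1/R,1]$.

If $\omega_i>1/R$, let $s_i$ be the center of a $k$-disc in $S_i$ of radius $\omega_i/(4k)$. Otherwise let $s_i:=0$. Put

$$K_i:=\{x\in C_\kappa;\ \|x\|\le R,\ \langle s_i,x\rangle\le1\}.$$

Then $\omega(K_i)\le16k^3/\omega_i$. This is trivial if $\omega_i=1/R$. Otherwise, a larger value would give, by Lemma 5.1, discs satisfying (3), contrary to $k>\beta(1,\kappa)$. So we can choose subspaces $U_i$ and $V_i$, of dimension less than $k$, with

$$\operatorname{dist}(s,V_i)\le2\omega_i\quad(s\in S_i),\qquad\operatorname{dist}(x,U_i)\le32k^3/\omega_i\quad(x\in K_i). \tag{16}$$

**Proposition 5.2** *Let $\Gamma\subseteq MK_i$ be a known closed convex set. With $O(Mk^3/\epsilon)$ products one can either find $x\in\Gamma$ with $Px\le\epsilon z_i$, or conclude that $\Gamma\cap L=\emptyset$.*

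**Proof:** See Subsection 5.3. □

### 5.2

**Proof of Theorem 1.7:** In round $i$, first apply Proposition 5.2 to

$$\{x\in C_\kappa;\ \|x\|\le R,\ x\ge e,\ \langle s_i,x\rangle\le M\}.$$

If a point $x$ is found, stop and output $(I-P)(x_0+\dots+x_{i-1}+x)$.

Otherwise $\langle s_i,x^*\rangle>M$. Hence a multiple of $x^*$ lies in

$$\{x\in C_\kappa;\ \|x\|\le R,\ \langle s_i,x\rangle=M\}.$$

Apply Proposition 5.2 to this set, call the resulting point $x_i$, and begin the next round.

We claim that at most $n$ rounds produce a point $x_i$. As in the analysis of rescaling methods [4], we follow a volume. Consider consecutive such rounds $i_0,\dots,i_1$, with $i_0<i_1$ and $\omega_{i_0}\le2\omega_{i_1}$. Let $E:=V_{i_0}+U_{i_1}$, which has dimension at most $2k$, and let $\bar x_j$ be the projection of $x_j$ onto $E$.

For $i_0\le i,j<i_1$ we have $s_i\in S_{i_0}$ and $x_j\in K_{i_1}$. So (16) gives

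$$|\langle s_i,x_j-\bar x_j\rangle|\le\operatorname{dist}(s_i,E)\operatorname{dist}(x_j,E)\le128k^3.$$

Let $B_i$ be the convex hull of the unit ball of $E$ and the points $\pm\bar x_j$, $i_0\le j<i$. Since $0\le\langle s_i,x_j\rangle\le1$ for $j<i$, we have $|\langle s_i,\cdot\rangle|\le129k^3$ on $B_i$. On the other hand,

$$\langle s_i,\bar x_i\rangle\ge M-128k^3\ge4k\cdot129k^3.$$

By Brunn's theorem, the central section of $B_i$ orthogonal to $s_i$ is the largest of the parallel sections. The set $B_{i+1}$ contains the double cone over this section with apexes $\pm\bar x_i$. Hence

$$\operatorname{vol}B_{i+1}\ge\frac{4k}{\dim E}\operatorname{vol}B_i\ge2\operatorname{vol}B_i.$$

All these sets lie between the balls of radii 1 and $R$, so $i_1-i_0\le2k\log_2R$. At most $1+\log_2R$ dyadic intervals cover the range of the $\omega_i$. The claim follows.

Thus the algorithm stops in some round $i\le n$. Its output lies in $L$, and

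$$(I-P)(x_0+\dots+x_{i-1}+x)\ \ge\ z_i-\epsilon(z_0+\dots+z_i)\ \ge\ \big(1-(i+1)\epsilon\big)z_i\in C^\circ.$$

So the output solves (1). The number of products is $O(nMk^3/\epsilon)=O(k^9\log^4(2\kappa))$. □

### 5.3

**Proof of Lemma 5.1:** Choose $p_1,\dots,p_k\in S$ spanning a parallelepiped whose volume is at least half the supremum of such volumes. Let $h_j$ be the distance from $p_j$ to the span of the other $k-1$ points. Every point of $S$ lies within $2h_j$ of that span, so $h_j\ge\omega(S)/2$.

Consider the simplex with vertices $0,p_1,\dots,p_k$. The gradient of the barycentric coordinate of $p_j$ has length $1/h_j$. That of the vertex 0 has length at most $\sum_j1/h_j$. The inradius is the reciprocal of the sum of these $k+1$ lengths, and so is at least $\omega(S)/(4k)$. □

**Proof of Proposition 5.2:** Let $E:=U_i+V_i$, and compute $PE$ with $O(k)$ products. Replace $\Gamma$ by $\Gamma\cap(PE)^\perp$. This loses no point of $\Gamma\cap L$, and we are done if the new set is empty.

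The subspace $E+PE$ is invariant under $P$, and $Px$ is orthogonal to it for each $x\in\Gamma$. Hence $Px=Px'$, where $x'$ is the component of $x$ orthogonal to $E+PE$. These components form a known closed convex set. By (16), it lies in the ball of radius $\rho:=32Mk^3/\omega_i$.

Minimize $\frac12\|Px'\|^2$ over this set by the accelerated projected gradient method [8]. Each step uses two products. If $\Gamma\cap L\ne\emptyset$, the minimum is 0, and $j$ steps give $\|Px'\|=O(\rho/j)$. So $O(Mk^3/\epsilon)$ steps either yield $x\in\Gamma$ with $\|Px\|\le\epsilon/(2\omega_i)$, or show that $\Gamma\cap L=\emptyset$.

In the first case, $Px\perp V_i$ and (16) give $\langle s,Px\rangle\le\epsilon$ for all $s\in S_i$. Every nonzero element of $C^*$ is a positive multiple of some $s\in S_i$ with $\langle s,z_i\rangle=1$. Therefore $Px\le\epsilon z_i$. □
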